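\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\grad}{\operatorname{\mathsf{grad}}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\proj}{\mathsf{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
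\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Backward Error in Riemannian Bilevel Optimization:\\ Compact Lower Levels without Convexity or an Eigengap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth bilevel problems whose lower level is posed on a compact manifold. There the lower-level objective cannot be strongly convex, and its minimizer can jump. We assume no convexity, uniqueness, error bound or constraint qualification. Instead we allow a backward error. From a feasible start, we seek a point that is no worse than the start and that is exactly feasible and $\epsilon$-stationary once the lower-level objective is perturbed by at most $\delta$.

For eigenspace and polar-factor lower levels on Grassmann and Stiefel manifolds, the squared backward error is continuously differentiable and has a closed form. This gives an algorithm that needs no spectral gap and uses $\OO(\delta^{-1}\epsilon^{-1})$ outer iterations and $\OO(\delta^{-3/2}\epsilon^{-1})$ Jacobian-vector products. For eigenspace lower levels, we prove that both bounds are optimal among dimension-free bounds for deterministic algorithms.

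For an arbitrary smooth lower level on a compact submanifold, we assume an approximate global solver for the lower level, linearized in the upper variable and tilted by a quadratic. A second algorithm then comes within distance $\delta\sqrt\epsilon$ of such a point. It makes $\widetilde\OO(\delta^{-3}\epsilon^{-2})$ solver calls at $\OO(\delta^{-1}\epsilon^{-1})$ upper-level points, and the latter count is again optimal. No bound depends on the curvature of the upper-level manifold.
\end{abstract}

\section{Introduction}

Many learning and estimation problems contain an inner step that computes a principal subspace, a spectral embedding or an orthogonal alignment. Tuning the parameters of that step is a bilevel problem:
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min_{x\in\M,\ y\in\N}\ f(x,y)\\
&\text{ s.t. } y\in\argmin_{z\in\N} g(x,z).
\end{aligned}
\end{equation}
Here $\M$ is a complete Riemannian manifold and $\N\subset\RR^D$ is a compact submanifold. In the examples above, $\N$ is a Grassmann or Stiefel manifold and
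\begin{equation}\label{eq:spectral}
g(x,y)=-\langle A(x),y\rangle
\end{equation}
for a matrix $A(x)$ that depends smoothly on $x$.

\citet{li2024} extended the complexity theory of bilevel optimization to manifolds. They require $g(x,\cdot)$ to be geodesically strongly convex, so that the lower level has a unique solution $y^*(x)$ and $\Phi(x)=f(x,y^*(x))$ is smooth. With condition number $\kappa$, their bound for reaching $\|\grad\Phi\|^2\le\epsilon$ is $\OO(\kappa^3\epsilon^{-1})$ outer iterations. However, a geodesically convex function on a compact connected manifold is constant. So that theory covers no lower level with orthogonality constraints.

The difficulty already appears for the top eigenvector of
\[
A(x)=\begin{pmatrix}x_1&x_2\\ x_2&-x_1\end{pmatrix}.
\]
The eigenvalues cross at $x=0$. There $y^*$ is discontinuous, and its derivative is unbounded nearby. Adding a fixed symmetric matrix to $A$ only moves the crossing. For general $g$ matters are worse, since arbitrary closed sets can be encoded by smooth bilevel constraints \citep{bolte2024}.

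Numerical linear algebra meets the same difficulty when it computes eigenvectors. Its answer is backward error: return the exact solution of a nearby problem. We show that, in this sense, \eqref{eq:problem} has a complexity theory that needs only smoothness and the ability to solve lower-level problems.

\subsection{Main results}

We call $(x,y)$ a \emph{$(\delta,\epsilon)$-solution} if it is no worse than the given feasible starting point and there is a perturbation $p(y)$ of size at most $\delta$ with two properties. First, $y$ is an exact global minimizer of $g(x,\cdot)+p$. Second, $f$ cannot decrease from $(x,y)$ at a rate above $\sqrt\epsilon$ along the feasible set of the perturbed bilevel problem. The perturbation is a linear function plus a multiple of $\|y\|^2$, and it may depend on the point. See Definition~\ref{def:solution}.

\begin{table}[ht]
\centering\small
\begin{tabular}{c||c|c|c}
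\hline
Algorithm & RieBO \citep{li2024} & BackBO (Alg.~\ref{alg:one}) & BackBO-G (Alg.~\ref{alg:two})\\
\hline\hline
$\N$ & Hadamard & Grassmann, Stiefel & compact\\
$g(x,\cdot)$ & strongly convex & \eqref{eq:spectral}, no gap & any smooth function\\
Output & $\|\grad\Phi\|^2\le\epsilon$ & $(\delta,\epsilon)$-solution & within $\delta\sqrt\epsilon$ of one\\
\hline
Upper-level points & $\OO(\kappa^3\epsilon^{-1})$ & $\OO(\delta^{-1}\epsilon^{-1})$* & $\OO(\delta^{-1}\epsilon^{-1})$*\\
Inner operation & Hessian-vector product & Jacobian-vector product & global solve\\
Inner operations & $\OO(\kappa^{3.5}\epsilon^{-1})$ & $\OO(\delta^{-3/2}\epsilon^{-1})$* & $\widetilde\OO(\delta^{-3}\epsilon^{-2})$\\
\hline
\end{tabular}

\smallskip
{\footnotesize * Optimal for deterministic algorithms when the dimension is unrestricted (Theorem~\ref{thm:lower}).}
\caption{Oracle complexities. The output criteria differ between the columns.}
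\label{tab:results}
\end{table}

We prove three results, summarized in Table~\ref{tab:results}.
\begin{itemize}
\item \textbf{Spectral lower levels} (Theorem~\ref{thm:spectral}). For \eqref{eq:spectral} on Grassmann and Stiefel manifolds, let $\beta(x,y)$ be the size of the smallest change of $A(x)$ that makes $y$ optimal. The function $\beta^2$ is continuously differentiable, even at eigenvalue crossings. A small gradient of $f+\frac\rho2\beta^2$ certifies stationarity for a perturbed bilevel problem. This gives a gap-free algorithm whose inner steps use Jacobian-vector products and eigendecompositions. If a gap happens to be present at the output, the hypergradient of the unperturbed problem is controlled as well (Corollary~\ref{cor:gap}).
\item \textbf{Arbitrary lower levels} (Theorem~\ref{thm:general}). Suppose that the data and the projection onto $\N$ have bounded derivatives. Then approximating a $(\delta,\epsilon)$-solution reduces to polynomially many approximate global minimizations over $\N$. The exponents are the same for all problems.
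\item \textbf{Lower bounds} (Theorem~\ref{thm:lower}). The starred entries of Table~\ref{tab:results} cannot be improved by a deterministic algorithm, even when $f$ is affine and the lower level computes one eigenvector. In particular, there is no dimension-free deterministic bound for $\delta=0$.
\end{itemize}
The constants are polynomial in one parameter $L$. It bounds derivatives and the initial gap, and in Theorem~\ref{thm:general} also the size and extrinsic geometry of $\N$. There is no further dependence on the dimensions, and none on the curvature of $\M$. Neither algorithm uses vector transport. We work in exact real arithmetic.

\subsection{Related works}

\textbf{Riemannian bilevel optimization.} Hypergradient methods on manifolds were analyzed by \citet{li2024} and \citet{han2024}, and a fully first-order method by \citet{dutta2024}. These analyses use lower-level strong convexity, as do the Euclidean ones of \citet{ghadimi2018} and \citet{ji2021}. \citet{li2024} ask whether the dependence on sectional curvature can be removed.

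\textbf{Nonconvex lower levels.} Hardness results appear in \citet{chen2024} and \citet{bolte2024}. Positive results usually add regularity or change the target. Examples of added regularity are error bounds \citep{kwon2024} and a Morse condition for every $x$ \citep{bolte2025}. Examples of changed targets are KKT-type residuals of reformulations based on the value function or its Moreau envelope \citep{lu2024,liu2024,alcantara2026}, and a smoothed problem whose follower is a fixed algorithm \citep{jiang2025}.

The preprint \citet{clarke2026} also uses approximate global lower-level solutions. It proves rates for Clarke stationarity of semialgebraic problems, with exponents that depend on the problem. \citet{jongen2012} describe generic feasible sets when $x$ is a scalar. We know of no earlier bound that combines exact global optimality of the follower with stationarity on the true feasible set of a nearby problem, without a regularity assumption.

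\textbf{Techniques.} Backward error analysis is classical \citep{wilkinson1965}. The quantity $\beta$ is the value of an inverse optimization problem \citep{ahuja2001}. Fixing the follower's action and treating the incentives that implement it as a convex set goes back to \citet{grossman1983}.

Our first algorithm is a prox-linear method with an accelerated inner loop, as in \citet{drusvyatskiy2019}. The second is a bundle method with aggregation \citep{kiwiel1983}, and its guarantee has the near-stationarity form of \citet{davis2019}. Its two-point quotient resembles the one in \citet{andrews2012}.

The lower bounds use the zero chains and resisting oracle of \citet{carmon2020}. We insert slow paths between the links, as \citet{zhang2021} do for minimax problems. The new issue is that the chain must stay nonstationary under every perturbation that the algorithm may choose.

\section{Preliminaries on Stationarity and Backward Error}

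Throughout, $\M$ is a connected, complete, finite-dimensional Riemannian manifold with exponential map $\Exp$. The set $\N\subset\RR^D$ is a compact smooth submanifold of positive dimension and without boundary, with the induced metric. Matrix spaces carry the Frobenius norm $\|\cdot\|$, and $\|\cdot\|_{\op}$ is the operator norm. For $w=(x,y)$ and $w'=(x',y')$ we put
\[
\dist(w,w')^2=\dist(x,x')^2+\|y-y'\|^2 .
\]
The feasible set of \eqref{eq:problem} is
\[
\Gamma(g)=\{(x,y)\in\M\times\N:\ g(x,y)\le g(x,z)\text{ for all }z\in\N\}.
\]
The \emph{slope} of a function $F$ on a set $\Gamma$ at $w\in\Gamma$ is
\[
\limsup_{\Gamma\ni w'\to w}\frac{\max\{F(w)-F(w'),0\}}{\dist(w,w')},
\]
and it is zero if $w$ is isolated. For a $C^1$ function on a manifold, the slope is the norm of the gradient.

\begin{definition}
A point $w\in\Gamma(g)$ is $\epsilon$-stationary for $(f,g)$ if the slope of $f$ on $\Gamma(g)$ at $w$ is at most $\sqrt\epsilon$.
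\end{definition}

For $\epsilon=0$ this is Bouligand stationarity. It involves no reformulation of \eqref{eq:problem} and no multipliers. If $\Gamma(g)$ is the graph of a $C^1$ map $y^*$ near $w$, then moving $x$ along $-\grad\Phi(x)$ shows that an $\epsilon$-stationary point satisfies
\begin{equation}\label{eq:hyper}
\|\grad\Phi(x)\|^2\le\big(1+\|\D y^*(x)\|_{\op}^2\big)\,\epsilon .
\end{equation}

We fix $L\ge1$ and $\delta,\epsilon\in(0,1]$. The following assumption is used throughout.

\begin{assumption}[Upper level]\label{as:f}
The function $f$ is the restriction of a $C^2$ function $\bar f$ on $\M\times\RR^D$ whose gradient and Hessian have operator norm at most $L$. A point $w^0=(x^0,y^0)\in\Gamma(g)$ is given, and $f(w^0)-\inf_{\M\times\N}f\le L$.
\end{assumption}

For $\theta=(\theta_1,\theta_2)\in\RR^D\times\RR$, define the \emph{tilt} $p_\theta(y)=\langle\theta_1,y\rangle+\frac{\theta_2}{2}\|y\|^2$. On $\N$, a small tilt is small together with all of its derivatives.

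\begin{definition}\label{def:solution}
A point $w$ is a $(\delta,\epsilon)$-solution of \eqref{eq:problem} if $f(w)\le f(w^0)$ and there is $\theta$ with $\|\theta\|\le\delta$ such that $w$ belongs to $\Gamma(g+p_\theta)$ and is $\epsilon$-stationary for $(f,g+p_\theta)$.
\end{definition}

\section{The Backward Error of a Spectral Lower Level and Its Gradient}

In this section we construct the function that replaces $\Phi$. The only property of the Grassmann and Stiefel manifolds that we need is that rotations of the ambient space move their points in every tangent direction.

\begin{assumption}[Spectral lower level]\label{as:spectral}
The function $g$ has the form \eqref{eq:spectral}, and the following hold.
\begin{itemize}
\item The map $A:\M\to\RR^D$ is $C^2$. Its value, and its first two derivatives along any unit-speed geodesic, have norm at most $L$.
\item For each $y\in\N$ there is a linear map $\Omega_y$ from $\T_y\N$ to the skew-symmetric operators on $\RR^D$ such that
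\[
e^{\Omega_y(v)}\N=\N,\qquad \Omega_y(v)y=v,\qquad\|\Omega_y(v)\|_{\op}\le2\|v\| .
\]
\end{itemize}
\end{assumption}

The data for which $y$ is optimal form the closed convex cone
\[
\K(y)=\{a\in\RR^D:\ \langle a,z-y\rangle\le0\text{ for all }z\in\N\}.
\]
We write $g_E(x,y)=-\langle A(x)+E,y\rangle$. This is $g+p_\theta$ with $\theta=(-E,0)$. For $w=(x,y)$, the smallest $E$ with $w\in\Gamma(g_E)$ and its norm are
\[
E(w)=\proj_{\K(y)}(A(x))-A(x),\qquad\beta(w)=\|E(w)\|=\dist(A(x),\K(y)).
\]

\textbf{Grassmann manifold.} Let $\N$ be the set of orthogonal projectors of rank $r$ among symmetric $d\times d$ matrices, with $0<r<d$. For $V\in\T_P\N$, the commutator $W=[V,P]$ is skew-symmetric, $[W,P]=V$ and $\|W\|=\|V\|$. So we can take $\Omega_P(V)Z=[W,Z]$.

Write $A$ in blocks with respect to the range and kernel of $P$. Then $A\in\K(P)$ if and only if $A_{12}=0$ and $A_{11}\succeq\vartheta I$, $A_{22}\preceq\vartheta I$ for some $\vartheta\in\RR$. Let $\lambda_i$ and $\lambda_j'$ be the eigenvalues of $A_{11}$ and $A_{22}$, and let $\vartheta$ minimize
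\[
\sum_i(\vartheta-\lambda_i)_+^2+\sum_j(\lambda'_j-\vartheta)_+^2 .
\]
The projection onto $\K(P)$ deletes the off-diagonal blocks, replaces $\lambda_i$ by $\max\{\lambda_i,\vartheta\}$, and replaces $\lambda'_j$ by $\min\{\lambda'_j,\vartheta\}$.

\textbf{Stiefel manifold.} Let $\N=\{Y\in\RR^{d\times r}:Y^\top Y=I\}$. For $V\in\T_Y\N$, the matrix $W=VY^\top-YV^\top-Y(Y^\top V)Y^\top$ is skew-symmetric, $WY=V$ and $\|W\|\le\sqrt2\|V\|$. So we can take $\Omega_Y(V)Z=WZ$. By the polar decomposition, $\K(Y)=\{YS:S\succeq0\}$. The projection of $A$ is $Y$ times the positive part of the symmetric part of $Y^\top A$.

\medskip
For $w=(x,y)$ and $u=(u_1,u_2)\in\T_x\M\times\T_y\N$, define
\begin{align*}
R_w(u)&=\big(\Exp_x(u_1),\ e^{\Omega_y(u_2)}y\big),\\
a_w(u)&=e^{-\Omega_y(u_2)}A(\Exp_x(u_1)),\\
J_wu&=\D A(x)u_1-\Omega_y(u_2)A(x).
\end{align*}
Our objective is
\begin{equation}\label{eq:Psi}
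\Psi(w)=f(w)+\frac\rho2\,\beta(w)^2,\qquad\rho=\frac{2L}{\delta^2}.
\end{equation}

\begin{proposition}\label{prop:backward}
Suppose Assumptions \ref{as:f} and \ref{as:spectral} hold.
\begin{itemize}
\item[(a)] For all $w$ and $u$ we have $\beta(R_w(u))=\dist(a_w(u),\K(y))$, and
\[
\|J_w\|_{\op}\le\sqrt5L,\qquad\|a_w(u)-A(x)\|\le\sqrt5L\|u\|,\qquad\|a_w(u)-A(x)-J_wu\|\le\tfrac52L\|u\|^2 .
\]
\item[(b)] The function $\Psi$ is $C^1$ on $\M\times\N$, and $\grad\Psi(w)=\grad f(w)-\rho J_w^*E(w)$.
\item[(c)] If $\Psi(w)\le f(w^0)$, then $f(w)\le f(w^0)$ and $\beta(w)\le\delta$. If also $\|\grad\Psi(w)\|^2\le\epsilon$, then $w$ is $\epsilon$-stationary for $(f,g_{E(w)})$, and so it is a $(\delta,\epsilon)$-solution.
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $Q$ is orthogonal and $Q\N=\N$, then $\K(Qy)=Q\K(y)$. This gives the formula for $\beta$. Put $b=\|u_1\|+2\|u_2\|\le\sqrt5\|u\|$. By the product rule, the first two derivatives of $t\mapsto a_w(tu)$ have norms at most $Lb$ and $Lb^2$. The first derivative at $0$ is $J_wu$. The three estimates follow.

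(b) For a closed convex set $\K$, the function $\frac12\dist(\cdot,\K)^2$ has the $1$-Lipschitz gradient $a-\proj_\K(a)$. The differential of $R_w$ at $0$ is the identity, so $R_w$ is a local chart. Now apply the chain rule to (a).

(c) We have $0\le\frac\rho2\beta(w)^2\le f(w^0)-f(w)\le L$, which proves the first claim. Let $E=E(w)$, so that $w\in\Gamma(g_E)$. At any $w'\in\Gamma(g_E)$, the same $E$ makes $y'$ optimal. Hence $\beta(w')\le\|E\|=\beta(w)$, and
\[
f(w)-f(w')\le\Psi(w)-\Psi(w').
\]
So the slope of $f$ on $\Gamma(g_E)$ at $w$ is at most $\|\grad\Psi(w)\|$.
\end{proof}

Part (a) explains why crossings do no harm. In a frame that rotates with $y$, global optimality of the follower says that a smooth map takes its value in a fixed convex cone. The formula in (b) contains no inverse Hessian.

\section{Algorithm BackBO and Its Convergence}

The function $\Psi$ can have second derivatives of order $\delta^{-2}$, so plain gradient descent would need steps of order $\delta^2$. The large second derivatives come from the convex function $\dist(\cdot,\K(y))^2$. We therefore keep that function intact and linearize its argument:
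\begin{equation}\label{eq:model}
m_w(u)=f(w)+\langle\grad f(w),u\rangle+\frac\rho2\dist\big(A(x)+J_wu,\K(y)\big)^2+\frac\gamma2\|u\|^2,\qquad\gamma=\frac{40L^2}{\delta}.
\end{equation}
This model lives in one tangent space, and $m_w(0)=\Psi(w)$. It is $\gamma$-strongly convex. Its gradient is Lipschitz with constant $\gamma+5\rho L^2=\gamma\kappa_\delta$, where $\kappa_\delta=1+L/(4\delta)$.

We minimize the model by Nesterov's accelerated gradient method (AGD) for strongly convex functions, started at $0$. If $u^*$ is the minimizer, the $t$-th iterate satisfies \citep[Theorem 2.2.3]{nesterov2004}
\begin{equation}\label{eq:agd}
\begin{aligned}
m_w(u^t)-m_w(u^*)&\le\big(1-\kappa_\delta^{-1/2}\big)^t\Big(m_w(0)-m_w(u^*)+\frac\gamma2\|u^*\|^2\Big)\\
&\le2e^{-t/\sqrt{\kappa_\delta}}\big(m_w(0)-m_w(u^*)\big).
\end{aligned}
\end{equation}
One step costs a product with $\D A(x)$, a product with $\D A(x)^*$, a projection onto $\K(y)$, and applications of $\Omega_y$ and its adjoint. We call the first two operations Jacobian-vector products.

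\begin{algorithm}[ht]
\SetKwInOut{Input}{input}
\Input{$w^0\in\Gamma(g)$, $\tau=\epsilon/(64\gamma)$, $T=\lceil2\sqrt{\kappa_\delta}\rceil$, $T'=\lceil\sqrt{\kappa_\delta}\log(8\kappa_\delta)\rceil$}
\For{$k=0,1,2,\dots$}{
Let $u$ be the result of $T$ steps of AGD on $m_{w^k}$\;
\eIf{$m_{w^k}(0)-m_{w^k}(u)>\tau$}{
$w^{k+1}\leftarrow R_{w^k}(u)$\;
}{
Let $u$ be the result of $T'$ steps of AGD on $m_{w^k}$\;
\Return $\hat w=R_{w^k}(u)$ and $E(\hat w)$\;
}}
\caption{\textbf{Back}ward-error \textbf{B}ilevel \textbf{O}ptimization (\textbf{BackBO})}
\label{alg:one}
\end{algorithm}

\begin{theorem}\label{thm:spectral}
Suppose Assumptions \ref{as:f} and \ref{as:spectral} hold. Then BackBO returns a $(\delta,\epsilon)$-solution $\hat w$, together with a perturbation $E(\hat w)$ that certifies it. Up to absolute constants, it uses at most
\begin{itemize}
\item $L^3\delta^{-1}\epsilon^{-1}$ evaluations of $\grad f$, $A$ and $R$;
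\item $L^{7/2}\delta^{-3/2}\epsilon^{-1}$ Jacobian-vector products and cone projections.
\end{itemize}
\end{theorem}

The proof rests on two lemmas. The first shows that a proximal weight of order $\delta^{-1}$ is enough for the model to majorize $\Psi$.

\begin{lemma}\label{lem:major}
If $\Psi(w)\le f(w^0)$ and $m_w(u)\le m_w(0)$, then $\Psi(R_w(u))\le m_w(u)$.
\end{lemma}

\begin{proof}
Put $b=\dist(A(x)+J_wu,\K(y))$ and $e=\frac52L\|u\|^2$. Since $\frac\rho2\beta(w)^2\le L$ and $m_w(u)\le m_w(0)$,
\[
\frac\rho2b^2+\frac\gamma2\|u\|^2\le L+L\|u\|\le2L+\frac\gamma4\|u\|^2 .
\]
Thus $b\le\sqrt2\,\delta$ and $\|u\|^2\le\delta/(5L)$, so $e\le\delta/2$. Proposition~\ref{prop:backward}(a) gives
\[
\frac\rho2\beta(R_w(u))^2\le\frac\rho2b^2+\frac\rho2e(2b+e)\le\frac\rho2b^2+\frac{9L^2}{\delta}\|u\|^2 .
\]
The curve $t\mapsto e^{t\Omega_y(u_2)}y$ has speed $\|u_2\|$, and its acceleration in $\RR^D$ has norm at most $2\|u_2\|^2$. By Assumption~\ref{as:f},
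\[
f(R_w(u))\le f(w)+\langle\grad f(w),u\rangle+\tfrac32L\|u\|^2 .
\]
Add the last two displays and use $9L^2/\delta+\frac32L\le\gamma/2$.
\end{proof}

The second lemma compares the gradient of $\Psi$ after a step with the gradient of the model. Its proof uses parallel transport along a single geodesic and never differentiates $\Exp$ transversally. This is why the curvature of $\M$ does not enter.

\begin{lemma}\label{lem:gradient}
Let $w^+=R_w(u)$, and suppose that $\beta(w^+)\le\delta$. Then
\[
\|\grad\Psi(w^+)\|\le\|\nabla m_w(u)\|+\tfrac32\gamma\|u\|+6\rho L^2\|u\|^2 .
\]
\end{lemma}

\begin{proof}
Write $w^+=(x^+,Qy)$ with $Q=e^{\Omega_y(u_2)}$. Let $\Pi$ be parallel transport along $t\mapsto\Exp_x(tu_1)$. The map $v\mapsto v^+=(\Pi v_1,Qv_2)$ is an isometry from the tangent space at $w$ onto the tangent space at $w^+$.

Fix a unit vector $v$. The curve $t\mapsto(\Exp_{x^+}(t\Pi v_1),\,Qe^{t\Omega_y(v_2)}y)$ has initial velocity $v^+$. Along this curve, $\beta$ is the distance from
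\[
e^{-t\Omega_y(v_2)}Q^{-1}A(\Exp_{x^+}(t\Pi v_1))
\]
to $\K(y)$. At $t=0$ this vector equals $a_w(u)$, and its derivative is
\[
J^+v=Q^{-1}\D A(x^+)\Pi v_1-\Omega_y(v_2)a_w(u).
\]
With $n(a)=a-\proj_{\K(y)}(a)$, we obtain
\begin{align*}
\langle\grad\Psi(w^+),v^+\rangle&=\langle\grad f(w^+),v^+\rangle+\rho\langle n(a_w(u)),J^+v\rangle,\\
\langle\nabla m_w(u),v\rangle&=\langle\grad f(w),v\rangle+\rho\langle n(A(x)+J_wu),J_wv\rangle+\gamma\langle u,v\rangle .
\end{align*}

We compare these term by term. Since $\|Q-I\|_{\op}\le2\|u_2\|$ and $\dist(w,w^+)\le\|u\|$, the terms involving $f$ differ by at most $3L\|u\|$.

For each unit vector $z\in\RR^D$, the Hessian of $\langle z,A(\cdot)\rangle$ has norm at most $L$. Hence $\|\D A(x^+)\Pi-\D A(x)\|_{\op}\le L\|u_1\|$. Together with Proposition~\ref{prop:backward}(a), this yields
\[
\|J^+v-J_wv\|\le\sqrt5L\|u\|\,(\|v_1\|+2\|v_2\|)\le5L\|u\| .
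\]
Moreover, $\|n(a_w(u))\|=\beta(w^+)\le\delta$, and $n$ is $1$-Lipschitz. So the terms involving $\rho$ differ by at most
\[
5\rho\delta L\|u\|+\rho\cdot\sqrt5L\cdot\tfrac52L\|u\|^2 .
\]
The lemma follows because $3L\le\gamma/4$ and $5\rho\delta L=\gamma/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
We have $\Psi(w^0)=f(w^0)$. By Lemma~\ref{lem:major} and induction, every iteration that does not stop decreases $\Psi$ by more than $\tau$. Since $\Psi\ge\inf f$, there are at most $L/\tau=2560L^3/(\delta\epsilon)$ such iterations.

Let $w$ be the last iterate, let $u^*$ minimize $m_w$, and put $\Delta=m_w(0)-m_w(u^*)$. By \eqref{eq:agd}, $T$ steps decrease the model by at least $\Delta/2$. So the stopping test gives $\Delta\le2\tau$.

After $T'$ steps we have $m_w(u)-m_w(u^*)\le\Delta/(4\kappa_\delta)$. In particular $m_w(u)\le m_w(0)$. Hence $\Psi(\hat w)\le f(w^0)$ by Lemma~\ref{lem:major}, and $\beta(\hat w)\le\delta$. Smoothness and strong convexity of the model give
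\[
\|\nabla m_w(u)\|^2\le2\gamma\kappa_\delta\frac{\Delta}{4\kappa_\delta}\le\gamma\tau,\qquad
\|u\|\le\|u-u^*\|+\|u^*\|\le2\sqrt{2\Delta/\gamma}\le4\sqrt{\tau/\gamma}.
\]
By Lemma~\ref{lem:gradient},
\[
\|\grad\Psi(\hat w)\|\le7\sqrt{\gamma\tau}+\frac{96\rho L^2\tau}{\gamma}=\frac78\sqrt\epsilon+\frac{3\epsilon}{1600L}\le\sqrt\epsilon .
\]
Proposition~\ref{prop:backward}(c) now shows that $\hat w$ is a $(\delta,\epsilon)$-solution.

Each iteration uses $T=\OO(\sqrt{L/\delta})$ inner steps. The last one uses $T'=\OO((L/\delta)^{3/2})$ more. This gives the stated counts.
\end{proof}

If the output has an eigengap, the perturbation can be removed afterwards. No gap is needed at earlier iterates, and the algorithm does not need to know the gap.

\begin{corollary}\label{cor:gap}
In Theorem~\ref{thm:spectral}, let $\N$ be the Grassmann manifold of rank $r$ and let $\hat w=(\hat x,\hat y)$. Suppose that the $r$-th and $(r+1)$-st largest eigenvalues of $A(\hat x)$ differ by $\mu\ge8\delta$. Then the hypergradient of the unperturbed problem satisfies
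\[
\|\grad\Phi(\hat x)\|=\OO\big(L\sqrt\epsilon/\mu+L^2\delta/\mu^2\big).
\]
\end{corollary}

\begin{proof}
Let $\vartheta$ be the midpoint of the gap. For $\|B-A(\hat x)\|<\mu/4$, the top eigenprojector of $B$ is
\[
\mathcal P(B)=\tfrac12I+\tfrac1{2\pi}\,\mathrm{p.v.}\!\int_\RR\big(B-(\vartheta+\mathrm it)I\big)^{-1}dt .
\]
Differentiating under the integral gives $\|\D\mathcal P\|_{\op}=\OO(\mu^{-1})$ and $\|\D^2\mathcal P\|_{\op}=\OO(\mu^{-2})$.

Put $\Phi_E(x)=\bar f(x,\mathcal P(A(x)+E))$, and note that $\mu\le2L$. We have
\[
\grad\Phi_E=\grad_x\bar f+\D A^*\,\D\mathcal P^*\,\nabla_y\bar f .
\]
At $\hat x$, this is Lipschitz in $E$ on $\{\|E\|\le\delta\}$ with constant $\OO(L^2/\mu^2)$. At $E=E(\hat w)$, its norm is $\OO(L\sqrt\epsilon/\mu)$ by \eqref{eq:hyper}.
\end{proof}

\section{General Algorithm BackBO-G and Its Convergence}

We now drop the linearity of $g(x,\cdot)$ and the symmetry of $\N$. In this section, $C\ge1$ denotes a quantity that depends only on $L$ and is bounded by a polynomial in $L$. Its value may change from line to line. The symbols $R_w,\Psi,\rho,\gamma,\tau$ are defined anew.

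\begin{assumption}[General lower level]\label{as:general}
There is a closed ball $\BB\subset\RR^D$, centered at $0$ and of radius at most $L$, that contains the $1/L$-neighborhood of $\N$. Moreover:
\begin{itemize}
\item There is a smooth map $\pi:\BB\to\BB$ that equals the nearest-point projection onto $\N$ on that neighborhood. Its derivatives of orders $1$ to $4$ have operator norm at most $L$.
\item The function $g$ is the restriction of a smooth function $\bar g$ on $\M\times\BB$. For every unit-speed geodesic $x(t)$,
\[
\|\partial_t^i\D_y^j\bar g(x(t),y)\|_{\op}\le L\qquad\text{whenever } i\le2\text{ and }1\le i+j\le4 .
\]
\end{itemize}
\end{assumption}

When $\M$ is compact, every smooth problem with a feasible starting point satisfies Assumptions \ref{as:f} and \ref{as:general} for some $L$.

Global minimization over $\N$ is intractable in general, so we treat it as an oracle. A \emph{solver call at $x$} takes $u_1\in\T_x\M$, a tilt parameter $\theta$ and a tolerance $\nu>0$. It returns a point that minimizes
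\begin{equation}\label{eq:solver}
z\longmapsto g(x,z)+\langle\grad_xg(x,z),u_1\rangle+p_\theta(z)
\end{equation}
over $\N$, up to an additive error $\nu$. The algorithm can also evaluate $\bar f$, $\bar g$, $\pi$ and products of their first two derivatives with vectors.

We include the tilt among the variables. Thus $w=(x,\theta,y)$, with the product distance. Put
\[
G(x,\theta,y)=\bar g(x,\pi(y))+p_\theta(\pi(y)).
\]
For $y\in\N$, the vector $\nabla_yG(w)$ is the Riemannian gradient of $g(x,\cdot)+p_\theta$. For $z\in\N\setminus\{y\}$, define
\[
Z(w,z)=-\frac{2\big(G(x,\theta,z)-G(w)-\langle\nabla_yG(w),z-y\rangle\big)}{\|z-y\|^2}.
\]
Our residual and our objective are
\[
c(w)=\max\Big\{\|\nabla_yG(w)\|,\ \sup_{z\in\N\setminus\{y\}}Z(w,z)\Big\},\qquad
\Psi(w)=f(x,y)+\rho\big(\|\theta\|+6Lc(w)\big),
\]
where $\rho=2L/\delta$. Both are lower semicontinuous, since $Z(\cdot,z)$ is continuous wherever $y\ne z$.

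For $u=(u_1,u_2,u_3)\in\T_x\M\times\RR^{D+1}\times\RR^D$ with $\|u\|\le r_0:=1/(8L)$, put
\[
R_w(u)=\big(\Exp_x(u_1),\ \theta+u_2,\ \pi(y+u_3)\big).
\]
Algorithm~\ref{alg:two} minimizes $\Psi$ by means of affine models. The routine $\mathsf{Cut}$ and the number $\Lambda$ come from Lemma~\ref{lem:cut} below.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}
\Input{$(x^0,y^0)\in\Gamma(g)$, $\gamma=8L\Lambda$, $\tau=\epsilon/(48\gamma)$, accuracy $\eta=\tau/\Lambda$ for $\mathsf{Cut}$}
$w\leftarrow(x^0,0,y^0)$, \ $U\leftarrow f(x^0,y^0)$, \ $\bar\ell\leftarrow\mathsf{Cut}(w,0)$\;
\While{true}{
$u\leftarrow-\nabla\bar\ell/\gamma$, \ $\Delta\leftarrow U-\bar\ell(u)-\frac\gamma2\|u\|^2$\;
\lIf{$\Delta\le3\tau$}{\Return the components $(x,y)$ of $w$}
$\ell\leftarrow\mathsf{Cut}(w,u)$, \ $U^+\leftarrow\ell(u)+\Lambda\|u\|^2+\tau$\;
\eIf{$U^+\le U-\tau$}{
$w\leftarrow R_w(u)$, \ $U\leftarrow U^+$, \ $\bar\ell\leftarrow\mathsf{Cut}(w,0)$ \quad(descent step)\;
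}{
$\bar\ell\leftarrow\bar\ell+\frac{\Delta}{2\Lambda}(\ell-\bar\ell)$ \quad(null step)\;
}}
\caption{BackBO for \textbf{G}eneral lower levels (\textbf{BackBO-G})}
\label{alg:two}
\end{algorithm}

\begin{theorem}\label{thm:general}
Suppose Assumptions \ref{as:f} and \ref{as:general} hold. Then BackBO-G returns a point within distance $\delta\sqrt\epsilon$ of a $(\delta,\epsilon)$-solution. Its cost is as follows.
\begin{itemize}
\item It accesses $f$ and $g$ at no more than $C\delta^{-1}\epsilon^{-1}$ points $x\in\M$.
\item It makes at most $C\delta^{-3}\epsilon^{-2}\log(2/(\delta\epsilon))$ evaluations and solver calls. The solver tolerance is at least $(\delta^2\epsilon)^3/C$.
\end{itemize}
\end{theorem}

We need three lemmas. The first shows that the penalty is exact for every $g$. The freedom in $\theta$ takes the place of a constraint qualification.

\begin{lemma}\label{lem:exact}
We have $c(w)=0$ if and only if $(x,y)\in\Gamma(g+p_\theta)$. If $c(w)>0$, then the slope of $\Psi$ at $w$ is at least $\rho$.
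\end{lemma}

\begin{proof}
The first claim follows from the definition of $c$, because the gradient vanishes at a minimizer.

Let $c=c(w)>0$, and put $\theta'=\theta+(-\nabla_yG(w)-cy,\ c)$. Then $0<\|\theta'-\theta\|\le3Lc$. Up to an additive constant,
\[
p_{\theta'}(z)-p_\theta(z)=-\langle\nabla_yG(w),z-y\rangle+\frac c2\|z-y\|^2 .
\]
Since $Z(w,\cdot)\le c$, the point $y$ minimizes $g(x,\cdot)+p_{\theta'}$. That is, $c(x,\theta',y)=0$.

The function $c$ is convex in $\theta$, because $G$ is affine in $\theta$. So for $t\in[0,1]$, moving $\theta$ to $\theta+t(\theta'-\theta)$ changes $\Psi$ by at most
\[
\rho t\big(\|\theta'-\theta\|-6Lc\big)\le-\rho t\|\theta'-\theta\|.\qedhere
\]
\end{proof}

The second lemma shows that an inexact solver can evaluate the supremum in $c$, even though the denominator of $Z$ can be arbitrarily small.

\begin{lemma}\label{lem:bisect}
Let $y\in\N$ and $\eta\in(0,1]$. Let $F$ be a smooth function on $\BB$ whose derivatives of orders $1$ to $3$ are bounded by $C$. Put
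\[
Z_F(z)=-2\big(F(z)-F(y)-\langle\nabla F(y),z-y\rangle\big)/\|z-y\|^2 .
\]
Using $\OO(\log(2C/\eta))$ minimizations over $\N$ of $F$ plus a tilt, each with tolerance $\eta^3/C$, one can either find $z\in\N\setminus\{y\}$ with $Z_F(z)\ge\sup Z_F-\eta$, or certify that $\sup Z_F\le\eta$.
\end{lemma}

\begin{proof}
With $e=(z-y)/\|z-y\|$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
Z_F(z)=-2\int_0^1(1-t)\,\nabla^2F(y+t(z-y))[e,e]\,dt .
\end{equation}
In particular $|Z_F|\le C$.

Let $0<\varrho\le1/(2L)$. We claim that for every $z\in\N\setminus\{y\}$ there is $z'\in\N$ with
\[
\|z'-y\|\ge\varrho/2\qquad\text{and}\qquad Z_F(z')\ge Z_F(z)-C\varrho .
\]
If $\|z-y\|\ge\varrho$, take $z'=z$. Otherwise take $z'=\pi(y+\varrho e)$. Expanding $z-y=\pi(z)-\pi(y)$ gives $\|e-\D\pi(y)e\|\le L\varrho/2$. Hence $\|z'-y-\varrho e\|\le L\varrho^2$. So $\varrho/2\le\|z'-y\|\le2\varrho$, and the direction of $z'-y$ is within $2L\varrho$ of $e$. The claim now follows from \eqref{eq:taylor}. We choose $\varrho=\eta/C$ small enough that the loss in the claim is at most $\eta/4$, and we set $\nu=\eta\varrho^2/32$.

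For a level $\lambda$, minimize to tolerance $\nu$ the function
\[
F(z)-F(y)-\langle\nabla F(y),z-y\rangle+\frac\lambda2\|z-y\|^2=\frac{\|z-y\|^2}{2}\big(\lambda-Z_F(z)\big).
\]
Up to a constant, this is $F$ plus a tilt. If the returned point $z$ has a negative value, then $Z_F(z)>\lambda$. Otherwise the function is at least $-\nu$ on $\N$, and the claim gives
\[
\sup Z_F\le\lambda+8\nu/\varrho^2+\eta/4=\lambda+\eta/2 .
\]
Bisect on $\lambda\in[0,C]$ until the interval has length at most $\eta/2$. If some level gave a negative value, return the point found at the largest such level. If none did, then $\sup Z_F\le\eta$.
\end{proof}

The third lemma supplies the affine models. For fixed $z$, the derivatives of $Z(\cdot,z)$ can blow up as $y$ approaches $z$. We avoid this by moving $z$ together with $y$.

\begin{lemma}\label{lem:cut}
There is a number $\Lambda$, depending only on $L$ and $\delta$, with $\rho\le\Lambda\le C/\delta$ and the following property. Let $w=(x,\theta,y)$ with $\|\theta\|\le1$, let $\|u^+\|\le r_0$, and let $\eta\in(0,1]$. Using $\OO(\log(2C/\eta))$ evaluations and solver calls at $x$, with tolerance $\eta^3/C$, one can compute an affine function $\ell=\mathsf{Cut}(w,u^+)$ such that $\|\nabla\ell\|\le\Lambda$ and
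\begin{align}
\ell(u)&\le\Psi(R_w(u))+\Lambda\|u\|^2\qquad\text{for all }\|u\|\le r_0,\label{eq:valid}\\
\Psi(R_w(u^+))&\le\ell(u^+)+\Lambda\|u^+\|^2+\Lambda\eta.\label{eq:tight}
\end{align}
\end{lemma}

\begin{proof}
Write $R_w(u)=(x_u,\theta_u,y_u)$ and $w^+=R_w(u^+)=(x^+,\theta^+,y^+)$. For $\|u\|\le r_0$ we have $\|\theta_u\|\le2$ and $\|y_u-y\|\le2r_0$. Hence $\|y_u-y^+\|\le1/(2L)$. On this range of $\theta$, the function $G$ obeys the derivative bounds of Assumption~\ref{as:general}, with $(x,\theta)$ in place of $x$ and $C$ in place of $L$.

\emph{Step 1: smooth minorants of $c$.} We use two kinds of functions, which we call pieces. For a unit vector $v\in\RR^D$, put
\[
h_v(u)=\langle v,\nabla_yG(R_w(u))\rangle .
\]
For $z\in\N\setminus\{y^+\}$, let $a=z-y^+$ and $z_u=\pi(y_u+a)$, and put
\[
h_z(u)=Z(R_w(u),z_u).
\]
The point $y_u+a$ is within $1/(2L)$ of $z$, so $z_u\in\N$. Also $z_{u^+}=z$. We have
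\[
z_u-y_u=\|a\|\,q_u,\qquad q_u=\int_0^1\D\pi(y_u+ta)\frac{a}{\|a\|}\,dt .
\]
Here $\|q_{u^+}\|=1$ and $\|q_u-q_{u^+}\|\le L\|y_u-y^+\|\le\frac12$. So $\|q_u\|\ge\frac12$, and $h_z$ is well defined. By \eqref{eq:taylor},
\[
h_z(u)=-\frac{2}{\|q_u\|^2}\int_0^1(1-t)\,\nabla_y^2G\big(x_u,\theta_u,y_u+t(z_u-y_u)\big)[q_u,q_u]\,dt .
\]
Along a unit-speed ray from $u=0$, the point $x_u$ moves on a geodesic. The first two derivatives of $y_u$, $z_u$ and $q_u$ along the ray are bounded by $C$, uniformly in $a$. Therefore every piece $h$, of either kind, satisfies for $\|u\|\le r_0$
\begin{equation}\label{eq:piece}
h(u)\le c(R_w(u)),\qquad\|\nabla h(0)\|\le C,\qquad|h(u)-h(0)-\langle\nabla h(0),u\rangle|\le C\|u\|^2 .
\end{equation}

\emph{Step 2: a piece that is nearly active at $u^+$.} Let
\[
F(z)=G(x,\theta^+,z)+\langle\grad_xG(x,\theta^+,z),u_1^+\rangle .
\]
On $\N$, the sum of $F$ and a tilt has the form \eqref{eq:solver}. The derivatives of $F$ of orders $1$ to $3$ are bounded by $C$. Apply Lemma~\ref{lem:bisect} to $F$ at $y^+$. If it finds $z$ with $Z_F(z)>\|\nabla F(y^+)\|$, take $h=h_z$. Otherwise take $h=h_v$, where $\langle v,\nabla F(y^+)\rangle=\|\nabla F(y^+)\|$.

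The gradient and Hessian of $F-G(x^+,\theta^+,\cdot)$ are bounded by $C\|u^+\|^2$. By \eqref{eq:taylor}, so is $|Z_F-Z(w^+,\cdot)|$. It follows that
\begin{equation}\label{eq:active}
h(u^+)\ge c(w^+)-\eta-C\|u^+\|^2 .
\end{equation}

\emph{Step 3: linearization.} Choose a unit vector $\omega$ with $\langle\omega,\theta^+\rangle=\|\theta^+\|$. Let $\ell$ be the linearization at $0$ of
\[
\phi(u)=f(x_u,y_u)+\rho\big(\langle\omega,\theta_u\rangle+6Lh(u)\big).
\]
By the definitions of the pieces, computing $\ell$ takes $\OO(1)$ evaluations at $x$. By \eqref{eq:piece} and Assumption~\ref{as:f},
\[
\phi\le\Psi\circ R_w,\qquad\|\nabla\ell\|\le C\rho,\qquad|\phi(u)-\ell(u)|\le C\rho\|u\|^2 .
\]
By \eqref{eq:active}, $\Psi(w^+)\le\phi(u^+)+C\rho(\eta+\|u^+\|^2)$. The lemma follows with $\Lambda=C\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Descent steps.} By \eqref{eq:tight} and induction, $\Psi(w)\le U\le f(x^0,y^0)$ throughout. In particular $\|\theta\|\le L/\rho\le1$, so Lemma~\ref{lem:cut} applies at every iterate. Each descent step lowers $U$ by at least $\tau$. So there are at most $L/\tau\le C/(\delta\epsilon)$ descent steps. The point $x$ changes only in these steps.

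\emph{Null steps.} Note that $\Delta=U-\min_v\{\bar\ell(v)+\frac\gamma2\|v\|^2\}$. When $\bar\ell=\mathsf{Cut}(w,0)$, inequality \eqref{eq:tight} gives
\[
\Delta\le U-\Psi(w)+\tau+\frac{\Lambda^2}{2\gamma}\le L+1+\frac{\Lambda}{16}\le2\Lambda .
\]
As long as $0<\Delta\le2\Lambda$, a null step forms a convex combination. So $\bar\ell$ continues to satisfy \eqref{eq:valid} and $\|\nabla\bar\ell\|\le\Lambda$. In particular $\|u\|\le\Lambda/\gamma=r_0$.

In a null step we have $U^+>U-\tau$ and $\Delta>3\tau$. Since $\gamma\ge2\Lambda$, this gives $\ell(u)-\bar\ell(u)>\Delta-2\tau>\Delta/3$. Put $\lambda=\Delta/(2\Lambda)$. Completing the square shows that the update lowers $\Delta$ by
\[
\lambda\big(\ell(u)-\bar\ell(u)\big)-\frac{\lambda^2}{2\gamma}\|\nabla\ell-\nabla\bar\ell\|^2\ \ge\ \frac{\Delta^2}{6\Lambda}-\frac{\Delta^2}{16\Lambda}\ \ge\ \frac{\Delta^2}{10\Lambda}.
\]
After $j$ consecutive null steps we therefore have $\Delta\le10\Lambda/j$. So there are at most $1+10\Lambda/(3\tau)\le C/(\delta^2\epsilon)$ null steps in a row. Since $\eta\ge\delta^2\epsilon/C$, the stated costs follow from Lemma~\ref{lem:cut}.

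\emph{The output.} Let $w$ be the last iterate. Every $w'$ with $\dist(w,w')\le r_0$ equals $R_w(v)$ for some $v$ with $\|v\|=\dist(w,w')$. Indeed, take a minimizing geodesic in $\M$ and the differences of the other components. The stopping test and \eqref{eq:valid} give
\[
\Psi(w')\ge\bar\ell(v)-\Lambda\|v\|^2\ge\Psi(w)-3\tau-\gamma\dist(w,w')^2 .
\]
Let $\hat w=(\hat x,\hat\theta,\hat y)$ minimize $\Psi+2\gamma\dist(w,\cdot)^2$ over the compact ball of radius $r_0$ around $w$. Comparing with $w$ gives $\Psi(\hat w)\le\Psi(w)$ and
\[
\dist(w,\hat w)\le\sqrt{3\tau/\gamma}=\frac{\sqrt\epsilon}{4\gamma}.
\]
This distance is smaller than both $r_0$ and $\delta\sqrt\epsilon$. So $\hat w$ is an interior minimizer, and the slope of $\Psi$ at $\hat w$ is at most $4\gamma\dist(w,\hat w)\le\sqrt\epsilon$.

Since $\sqrt\epsilon<\rho$, Lemma~\ref{lem:exact} gives $(\hat x,\hat y)\in\Gamma(g+p_{\hat\theta})$. On this set, $\Psi(\cdot,\hat\theta,\cdot)$ differs from $f$ by a constant. Hence $(\hat x,\hat y)$ is $\epsilon$-stationary for $(f,g+p_{\hat\theta})$. Finally, $\Psi(\hat w)\le f(x^0,y^0)$ gives $\|\hat\theta\|\le\delta$ and $f(\hat x,\hat y)\le f(x^0,y^0)$.
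\end{proof}

\begin{remark}
The solver may be applied to $g(\Exp_x(u_1),\cdot)+p_\theta$ in place of \eqref{eq:solver}. One then takes $F=G(x^+,\theta^+,\cdot)$ in Step 2 of Lemma~\ref{lem:cut}. The guarantee and the number of solver calls are unchanged. Only the bound on the number of distinct points $x$ is lost.
\end{remark}

\section{Matching Lower Bounds}

In this section $\M$ is a Euclidean space, $\N$ is the set of rank-one projectors of size $d$, and $g$ has the form \eqref{eq:spectral}. Since $\|P\|=1$ on $\N$, a tilt of size at most $\delta$ amounts to adding a symmetric matrix $E$ with $\|E\|\le\delta$ to $A$.

The algorithm knows $f$ and has unlimited computing power. We consider two oracles.
\begin{itemize}
\item A \emph{product query} $(x,u,W)$ returns $A(x)$, $\D A(x)u$ and $\D A(x)^*W$.
\item A \emph{full query} $x$ returns $A(x)$ and the whole Jacobian $\D A(x)$. It determines every evaluation and solver call that BackBO-G makes at $x$.
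\end{itemize}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $L_0\ge1$ with the following property. Let $\delta,\epsilon\in(0,c_0]$. Consider a deterministic algorithm that must output a point within distance $\delta\sqrt\epsilon$ of a $(\delta,\epsilon)$-solution.
\begin{itemize}
\item[(a)] With product queries, it needs at least $c_0\delta^{-3/2}\epsilon^{-1}$ queries on some instance.
\item[(b)] With full queries, it needs at least $c_0\delta^{-1}\epsilon^{-1}$ queries on some instance with $d=2$.
\end{itemize}
In both cases $f$ is affine, and Assumptions \ref{as:f} and \ref{as:spectral} hold with $L=L_0$. In (b), Assumption~\ref{as:general} holds as well. The dimension of $\M$, and in (a) also $d$, depend on $\delta$ and $\epsilon$.
\end{theorem}

A $(0,\epsilon)$-solution is a $(\delta,\epsilon)$-solution for every $\delta>0$. So by (b), for $\epsilon\le c_0$, no deterministic algorithm finds one in a number of queries that depends only on $L$ and $\epsilon$.

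\textbf{The construction.} Let $\alpha\in(0,\frac1{16}]$ be a small absolute constant, to be fixed in Lemma~\ref{lem:robust}. Set
\[
\mu=\frac{\delta}{\alpha^2},\qquad s=\frac{\mu\sqrt\epsilon}{\alpha^2},\qquad
K=\Big\lfloor\frac{\alpha^2\mu}{s^2}\Big\rfloor=\Big\lfloor\frac{\alpha^8}{\delta\epsilon}\Big\rfloor,\qquad n=\lfloor\mu^{-1/2}\rfloor .
\]
We take $c_0$ small enough that $\mu\le1$ and $K\ge2$.

Split the coordinates of $\xi\in\RR^{3nK}$ into $K$ consecutive blocks of length $3n$. Let $h_i$ and $t_i$ be the sums of the first $n$ and the last $n$ coordinates of block $i$, each divided by $s\sqrt n$. Let $B$ take differences within blocks: $(B\xi)_j=\xi_j-\xi_{j+1}$ if $3n$ does not divide $j$, and $(B\xi)_j=0$ otherwise.

Fix three smooth functions on $\RR$.
\begin{itemize}
\item The function $\varphi$ is even and nonincreasing on $[0,\infty)$. It equals $1$ near $0$ and vanishes outside $(-1,1)$.
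\item The function $\sigma$ equals the identity on $[-1,1]$ and satisfies $|\sigma|\le2$. Its derivative has compact support.
\item The function $\chi$ is $\chi(t)=\operatorname{sign}(t)(1-\varphi(t))$, so that $\chi'=|\varphi'|$.
\end{itemize}
With the convention $t_0=1$, define
\begin{equation}\label{eq:chain}
H(\xi)=-\sum_{i=1}^K\Big[z_i-\varphi(t_{i-1})\,z_i\varphi(z_i)+\chi(t_i)\Big],\qquad z_i=h_i-t_i+\sigma(t_i).
\end{equation}
The function $H$ does not level off when $h_i$ runs ahead of $t_i$. This feature prevents an algorithm from spending its backward error to create a stationary point.

Call an index $k$ \emph{admissible} if $3n(i-1)+n\le k\le3n(i-1)+2n$ for some $i\in\{1,\dots,K\}$. There are $K(n+1)$ admissible indices.

\begin{lemma}\label{lem:chain}
The function $H$ has the following properties.
\begin{itemize}
\item[(i)] $H(0)=0$, $\|\nabla H\|=\OO(\sqrt K/s)$ and $\|\nabla^2H\|_{\op}=\OO(s^{-2})$.
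\item[(ii)] $s^2|H(\xi)|\le4\alpha^2\mu+\sqrt2\,\alpha\|B\xi\|$.
\item[(iii)] If $k$ is admissible and $\xi$ is supported in $[1,k]$, then $t_K=0$ and $\nabla H(\xi)$ is supported in $[1,k]$.
\item[(iv)] If $|t_K|<1$, then there is a unit vector $\zeta$ with $B\zeta=0$ and $s^2\langle\nabla H(\xi),\zeta\rangle\le-s/\sqrt3$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The $i$-th summand depends only on $(t_{i-1},h_i,t_i)$, and its first and second derivatives in these variables are bounded. The linear map $\xi\mapsto(h,t)$ has norm $1/s$.

(ii) The $i$-th summand has absolute value at most $|h_i-t_i|+4$. Let $B_i\xi$ be the part of $B\xi$ in block $i$. For $j$ among the first $n$ indices of that block, $|\xi_j-\xi_{j+2n}|\le\sqrt{2n}\,\|B_i\xi\|$. Hence $|h_i-t_i|\le\sqrt2\,n\|B_i\xi\|/s$. By the Cauchy--Schwarz inequality,
\[
s^2|H|\le4s^2K+\sqrt2\,s\sqrt K\,n\|B\xi\|.
\]
Now use $s^2K\le\alpha^2\mu$ and $n\le\mu^{-1/2}$.

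(iii) Let $k$ lie in block $i$. Then $t_j=0$ for $j\ge i$, and $h_j=0$ for $j>i$. In a neighborhood of $\xi$ we have $z_j=h_j$ and $\chi(t_j)=0$ for $j\ge i$, and the summands with $j>i$ vanish. So near $\xi$, the function $H$ depends only on $h_1,\dots,h_i$ and $t_1,\dots,t_{i-1}$.

(iv) Let $i\ge1$ be the first index with $|t_i|<1$. Then $\varphi(t_{i-1})=0$ and $\sigma'(t_i)=1$. Consider the vector that equals $s/\sqrt n$ on block $i$ and zero elsewhere. It lies in $\ker B$, has norm $\sqrt3s$, and raises both $h_i$ and $t_i$ by $1$. The derivative of $H$ along it is
\[
-1-|\varphi'(t_i)|+\varphi'(t_i)\,z_{i+1}\varphi(z_{i+1})\le-1,
\]
because $|z\varphi(z)|\le1$. The last term on the left is absent when $i=K$.
\end{proof}

Let $e_0,\dots,e_{d-1}$ be the standard basis of $\RR^d$. Let $U$ and $V$ be matrices with $3nK$ orthonormal columns. The columns of $U$ lie in $\M$, and those of $V$ lie in $\{e_0,e_1\}^\perp$.

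Fix a smooth radial map $\varpi(b)=\psi(\|b\|^2)b$ that is the identity on the unit ball and satisfies $1\le\|\varpi(b)\|\le2$ outside it. We choose it so that its first two derivatives are bounded by absolute constants. The hard instance is
\begin{equation}\label{eq:instance}
\begin{gathered}
b(x)=\varpi\big(s^2H(U^\top x)\,e_1+VBU^\top x\big),\qquad
A(x)=\mu e_0e_0^\top+e_0b(x)^\top+b(x)e_0^\top,\\
f(x,P)=\alpha P_{01}+1-P_{00},\qquad w^0=(0,e_0e_0^\top).
\end{gathered}
\end{equation}
The point $w^0$ is feasible, and $f(w^0)=0$. We have $s\sqrt K\le1$ and $\|B\|_{\op}\le2$. So by Lemma~\ref{lem:chain}(i), Assumptions \ref{as:f} and \ref{as:spectral} hold with an absolute constant.

\begin{lemma}\label{lem:robust}
If $\alpha$ and then $c_0$ are small enough, the instance \eqref{eq:instance} has no $(\delta,\epsilon)$-solution $(x,P)$ with $|t_K(U^\top x)|<1$.
\end{lemma}

\begin{proof}
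Let $\xi=U^\top x$ satisfy $|t_K|<1$, and let $\|E\|\le\delta=\alpha^2\mu$. Let $P=vv^\top$, where $v$ is a unit top eigenvector of $A(x)+E$, and suppose that $f(x,P)\le0$. We show that the slope of $f$ on $\Gamma(g_E)$ at $(x,P)$ exceeds $\sqrt\epsilon$.

\emph{Step 1: localization.} Write $v=v_0e_0+v_\perp$ with $v_\perp\perp e_0$. The inequality $f\le0$ reads $\|v_\perp\|^2\le-\alpha v_0v_1$. So $\|v_\perp\|\le\alpha|v_0|$ and $|v_0|\ge\frac12$.

Let $b=b(x)$. The component of the eigenvector equation orthogonal to $e_0$ is $v_0b+(Ev)_\perp=\lambda v_\perp$, where $|\lambda|\le\mu+\|b\|+\delta$. Therefore
\[
\|b\|\le\alpha(\mu+\|b\|+\delta)+2\delta,
\]
which gives $\|b\|\le2\alpha\mu<1$. Hence $\varpi$ acts as the identity near $x$, and $\|B\xi\|\le2\alpha\mu$. Lemma~\ref{lem:chain}(ii) then gives $|b_1|\le7\alpha^2\mu$. Writing $A(x)+E=\mu(e_0e_0^\top+S)$, we conclude that
\begin{equation}\label{eq:small}
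\|S\|_{\op}\le3\alpha,\qquad|S_{01}|\le8\alpha^2 .
\end{equation}

\emph{Step 2: sensitivity of $f$.} For $\|S\|_{\op}<\frac14$, the top eigenprojector of $e_0e_0^\top+S$ is unique and equals
\[
\mathcal P(S)=\frac1{2\pi\mathrm i}\oint_{|\lambda-1|=1/2}(\lambda I-e_0e_0^\top-S)^{-1}d\lambda .
\]
The resolvent has operator norm at most $4$ on the contour. So the first three derivatives of $\mathcal P$ are bounded by absolute constants with respect to the operator norm. Also $\|\D\mathcal P(S)[\dot S]\|\le8\|\dot S\|$. The Taylor expansions at $0$ are
\[
\mathcal P_{01}(S)=S_{01}+\OO(\|S\|_{\op}^2),\qquad1-\mathcal P_{00}(S)=\sum_{j\ge1}S_{0j}^2+\OO(\|S\|_{\op}^3).
\]
Take $\dot S=e_0e_1^\top+e_1e_0^\top$. By the derivative bounds and \eqref{eq:small}, the derivative of $f\circ\mathcal P$ at $S$ in the direction $\dot S$ is
\[
\alpha\big(1+\OO(\|S\|_{\op})\big)+2S_{01}+\OO(\|S\|_{\op}^2)=\alpha+\OO(\alpha^2).
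\]
We fix $\alpha$ so small that this is at least $\alpha/2$.

\emph{Step 3: a feasible descent curve.} Let $\zeta$ be given by Lemma~\ref{lem:chain}(iv). Move $x$ with velocity $U\zeta$, keep $E$ fixed, and let $P=\mathcal P(S)$ follow. This curve lies in $\Gamma(g_E)$. Since $B\zeta=0$, the initial velocity of $S$ is $-\varrho\dot S$, where
\[
\varrho\ge\varrho_0:=\frac{s}{\sqrt3\,\mu}=\frac{\sqrt\epsilon}{\sqrt3\,\alpha^2}.
\]
The initial speed of $(x,P)$ is at most $1+12\varrho$, and $f$ decreases at a rate of at least $\alpha\varrho/2$. For small $c_0$ we have $12\varrho_0\le1$. The slope is therefore at least
\[
\frac{\alpha\varrho}{2(1+12\varrho)}\ge\frac{\alpha\varrho_0}{4}=\frac{\sqrt\epsilon}{4\sqrt3\,\alpha}>\sqrt\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Let $k_1<k_2<\cdots$ be the admissible indices. Consider a query $(x,u,W)$, where we may take $W$ symmetric. Suppose that $U^\top x$, $U^\top u$ and $V^\top We_0$ are all supported in $[1,k_j]$. We use three facts:
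\begin{itemize}
\item $B$ preserves this support, and so does $\nabla H$ by Lemma~\ref{lem:chain}(iii);
\item $B^\top$ extends the support by at most one index;
\item $\D\varpi(b)$ is a linear combination of $I$ and $bb^\top$.
\end{itemize}
By the chain rule in \eqref{eq:instance}, the answer to the query is then determined by the first $k_j+1\le k_{j+1}$ columns of $U$ and $V$.

We build $U$ and $V$ while the algorithm runs. Fix their first $k_1$ columns arbitrarily. When query $j$ arrives, choose the columns with indices in $(k_j,k_{j+1}]$. Take the new columns of $U$ orthogonal to the earlier ones and to all vectors $x,u$ queried so far. Take the new columns of $V$ orthogonal to the earlier ones, to $e_0$ and $e_1$, and to all vectors $We_0$ queried so far. Then answer the query.

Suppose that the algorithm stops after $Q\le Kn$ queries and outputs $(\bar x,\bar P)$. Choose all remaining columns in the same way, with those of $U$ also orthogonal to $\bar x$. Dimensions of order $Kn$ suffice for all these choices. The answers given are correct for the resulting instance.

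The vector $U^\top\bar x$ is supported in $[1,k_{Q+1}]$, so $t_K(U^\top\bar x)=0$. Every $x$ within distance $\delta\sqrt\epsilon$ of $\bar x$ therefore has
\[
|t_K(U^\top x)|\le\delta\sqrt\epsilon/s=\alpha^4<1 .
\]
By Lemma~\ref{lem:robust}, the algorithm fails. Since $Kn$ is at least an absolute constant times $\delta^{-3/2}\epsilon^{-1}$, part (a) follows.

(b) Replace each block by a single coordinate. That is, take $\xi\in\RR^K$, $h_i=t_i=\xi_i/s$, $B=0$ and $d=2$, and omit the term with $V$ from \eqref{eq:instance}. Parts (i), (ii) and (iv) of Lemma~\ref{lem:chain} remain true, with $\zeta$ a coordinate vector. Hence so does Lemma~\ref{lem:robust}.

If $\xi$ is supported in $[1,k]$, then the summands of \eqref{eq:chain} with $i\ge k+2$ vanish near $\xi$. So $\nabla H(\xi)$ is supported in $[1,k+1]$, and a full query is determined by the first $k+1$ columns of $U$. When query $j$ arrives, choose column $j$ orthogonal to the earlier columns and to all queries so far. After fewer than $K$ queries, the remaining columns can also be chosen orthogonal to the output. The algorithm then fails as in (a).

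Finally, $\N$ is now a fixed circle and $\bar g(x,y)=-\langle A(x),y\rangle$ is linear in $y$. So Assumption~\ref{as:general} holds with an absolute constant.
\end{proof}

\section{Conclusion}

We have shown that smooth bilevel problems with a compact lower-level manifold have polynomial oracle complexity once a backward error is allowed and lower-level problems can be solved. The reciprocal of the backward error takes the place of the condition number. For eigenspace lower levels, the dimension-free deterministic complexity is $\Theta(\delta^{-3/2}\epsilon^{-1})$ Jacobian-vector products, with no assumption on the eigengap.

Several questions remain open. Our lower bounds cover only deterministic algorithms. We do not know whether the number of solver calls in Theorem~\ref{thm:general} is optimal, or whether the output there can be made a $(\delta,\epsilon)$-solution itself at the same cost. We have also not treated stochastic oracles, and we have not tested the algorithms numerically.

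\end{document}
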